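\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Yb}{\bar{\mathsf{Y}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\bar{\mathcal{D}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
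\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Dependent Label Noise Defeats Efficient Learning\\ of Multiclass Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier assigns each instance one of $K$ labels, and the labels are then corrupted with small probabilities that depend on the instance. Can one still learn efficiently? For $K=2$, noise of rate at most $\eta$ is known to cost only $O(\eta)$ in error. We show that many classes behave very differently, with three main results. First, efficient learning breaks down at noise rates of order $1/K$. Below $1/K$, a polynomial-time algorithm beats random guessing; once $\eta K\to\infty$, no efficient statistical query (SQ) learner does. Second, if LWE is subexponentially hard, no polynomial-time algorithm reaches accuracy $3/K$ at noise rate $K^{-1+\zeta}$, for any $\zeta>0$. Third, when the label is a vector of separately annotated binary attributes, we prove a dichotomy over all finite-alphabet noise models. Either an instance-weighted loss correction learns to any accuracy in polynomial time, or SQ learners need cost $d^{K^{\Omega(1)}}$ to reach even accuracy $K^{-\Omega(1)}$. Flip probabilities that range over any interval, however narrow, fall on the hard side.
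\end{abstract}

\section{Learning with instance-dependent noise: from two classes to many}

\citet{MRN16} showed that flipping binary labels with an arbitrary instance-dependent probability below $1/2$ leaves the Bayes-optimal classifier unchanged. They also gave an efficient algorithm for noise that is tied to the distance from a linear decision boundary. It was later found that this structure is not needed for a useful guarantee. If every flip probability is at most $\eta$, halfspaces can be learned to error $\eta+\epsilon$ on the corrupted labels in polynomial time \citep{DGT19}.

Most noisily labelled datasets have many classes. Consistency carries over to them with no change, and noise with a known, well-conditioned confusion matrix is easy to remove. For instance-dependent noise, three computational questions arise. First, how much of it can an efficient learner of $K$-class linear classifiers tolerate? Second, does the limit apply to all algorithms, or only to a restricted family? Third, which noise models allow efficient learning to arbitrary accuracy?

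We address these questions without assumptions on the distribution of instances. Specifically:
\begin{itemize}
\item when each label is wrong with probability at most $\eta$, we prove that:
\begin{itemize}
\item random guessing can be beaten efficiently if $\eta<1/K$ (Proposition~\ref{prop:weak}), while for $\eta\ge18/K$ doing so has SQ cost $d^{\Omega(\sqrt{\eta K})}$ (Theorem~\ref{thm:sq});
\item under LWE, no polynomial-time algorithm reaches three times the accuracy of guessing when $\eta=K^{-1+\zeta}$ (Theorem~\ref{thm:lwe});
\end{itemize}
\item when the label consists of separately annotated binary attributes, we determine exactly which noise models admit polynomial SQ learners, and prove an exponential lower bound for all the others (Theorem~\ref{thm:dich}). Under the flip model of \citet{MRN16}, even the Hamming loss cannot be brought noticeably below that of guessing (Corollary~\ref{cor:hamming}).
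\end{itemize}

In particular, the algorithm of \citet{DGT19} has no multiclass analogue that is polynomial in both $d$ and $K$. Previous lower bounds for noise of rate $1\%$ excluded error below about $1\%$. With enough classes, ours exclude error below $99\%$.

\section{Background and notation}

We first fix the learning problem and the models of computation.

\subsection{Learning from corrupted multiclass labels}

A \emph{linear classifier} on $\R^d$ is a map $h(x)=\arg\max_{c\in[K]}(\ip{w_c}{x}+b_c)$. The clean distribution $\D$ is the law of $(\X,\Y)$, where $\Y=h(\X)$. The law of $\X$ is arbitrary, except that the maximiser is almost surely unique. The learner sees samples from the law $\Db$ of $(\X,\Yb)$, where $\Yb$ is a corrupted label from a finite alphabet. It may output any efficiently computable classifier $g$, possibly randomised. We write
\[
\acc(g;\D)=\Pr(g(\X)=\Y),\qquad \acc(g;\Db)=\Pr(g(\X)=\Yb).
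\]
In upper bounds, instances have rational coordinates of at most $b$ bits.

\subsection{Efficient learners}

An \emph{SQ learner of cost $S$} \citep{Kearns98} makes at most $S$ adaptive queries $\psi(x,\bar y)\in[-1,1]$. Each is answered by $\E_{\Db}\psi$ up to an adversarial error of $1/S$. We say that such a learner \emph{can be forced} into an outcome if some admissible $\Db$ and some legal answers produce that outcome with probability at least $0.9$. Our SQ lower bounds are unconditional.

For general algorithms we use the following form of the learning with errors (LWE) assumption. It follows from the standard subexponential hardness of LWE \citep[Assumption~2.4 and Lemma~2.5]{DKMR22}.

\begin{assumption}\label{ass:lwe}
Let $s$ be uniform on $\{\pm1\}^n$. Consider samples $(a,u)$ with $a$ uniform on $[0,1)^n$ and $u=\ip{a}{s}+e \bmod 1$, where $e$ is a centred Gaussian of standard deviation $O(n^{-2})$. No algorithm running in time $2^{O(n^{2/3})}$ distinguishes these, with constant advantage, from samples in which $u$ is uniform and independent of $a$.
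\end{assumption}

\subsection{Existing work on efficient learning from noisy labels}

Three lines of work are relevant here.
\begin{enumerate}
\item[(1)] \emph{Instance-independent noise.} Halfspaces are learnable under any marginal by an SQ algorithm of cost and running time $\poly(d,b,1/\epsilon)$ \citep{BFKV98,DV04}. A known invertible confusion matrix can be removed by correcting the loss \citep{Natarajan13,Patrini17,vRW18}.

\item[(2)] \emph{Bounded noise with two classes.} Error $\eta+\epsilon$ is efficiently achievable \citep{DGT19,CKMY20,DKT21}. This is optimal for SQ learners \citep{DK22,NT22}, and optimal up to a constant factor under LWE \citep{DKMR22}.

\item[(3)] \emph{Many classes.} \citet{DMRT25} proved superpolynomial SQ lower bounds for confusion matrices in which one row is a convex combination of the others. Efficient robust learners are known under assumptions on the marginal \citep{AZ26,DIM26}. Statistical limits under instance-dependent noise were studied by \citet{Zhu24}.
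\end{enumerate}
We consider noise that depends on the instance (unlike (1)) with many classes (unlike (2)). Our lower bounds hold even when every label is almost certainly correct (unlike those in (3)).

\section{Models of multiclass label noise}

\subsection{A general instance-dependent model}

A noise model lists the label distributions that each class is allowed to produce.

\begin{definition}[Noise model]
A noise model is a family $(\N_c)_{c\in[K]}$ of nonempty compact sets of distributions on a finite alphabet. A corrupted distribution $\Db$ is \emph{admissible} if the law of $\Yb$ given $\X=x$ belongs to $\N_{h(x)}$ for almost every $x$.
\end{definition}

The learner knows the sets $\N_c$, but not which member is used at each instance. When the sets are singletons, they are the rows of a confusion matrix.

\subsection{Special cases: bounded and attribute-wise noise}

The first special case is the multiclass form of Massart noise.

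\begin{definition}[Bounded noise]
The noise is \emph{$\eta$-bounded} if $\Yb\in[K]$ and $\Pr(\Yb\ne h(x)\mid\X=x)\le\eta$ for almost every $x$.
\end{definition}

For $\eta<1/2$, every classifier $g$ satisfies
\[
1-\acc(g;\D)\le\frac{\acc(h;\Db)-\acc(g;\Db)}{1-2\eta},
\]
as in \citet[Proposition~4]{MRN16}. So empirical risk minimisation learns from polynomially many samples, and any obstacle is computational.

In the second special case, a label is a list of attributes, each reported by its own annotator.

\begin{definition}[Attribute-wise noise]
Fix a \emph{base} noise model $(\N_\sigma)_{\sigma\in\Sigma}$ on $q=|\Sigma|\ge2$ symbols. Its $n$-fold product has the $K=q^n$ classes $c\in\Sigma^n$, with
\[
\N_c=\{u_1\otimes\dots\otimes u_n : u_i\in\N_{c_i}\}.
\]
\end{definition}

The target has one score for each of the $K$ classes, and learners may take time polynomial in $K$. The main example has $\Sigma=\{+,-\}$, with attribute $i$ flipped with an unknown probability $f_i(x)\in[\rho,\rho']$. This applies the instance-dependent noise of \citet{MRN16} to each attribute, and we call it $\mathrm{IDN}[\rho,\rho']$. If $\rho'<1/2$, minimising the empirical Hamming loss again learns from polynomially many samples.

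\section{A threshold of order $1/K$ under bounded noise}

Guessing uniformly gives accuracy $1/K$. When can an efficient learner do better?

\subsection{Below the threshold}

If $\eta<1/K$, every wrong label is less likely than it would be under guessing. This yields a linear correlation between instances and labels.

\begin{proposition}\label{prop:weak}
Suppose the noise is $\eta$-bounded with $\eta<1/K$. In time $\poly(d,K,b,1/(1-\eta K))$, one can find with high probability a classifier $g$ with
\[
\acc(g;\Db)\ge\frac1K+\frac{1-\eta K}{4K^3(d+1)}.
\]
\end{proposition}

\subsection{Above the threshold}

Even this modest guarantee is lost as $\eta K$ grows.

\begin{theorem}\label{thm:sq}
Fix $K$ and $\eta\in[18/K,1/2)$. Let $d$ be sufficiently large, and put $S=d^{\sqrt{\eta K}/500}$. Under $\eta$-bounded noise, every SQ learner of cost $S$ can be forced to output $g$ with
\[
\acc(g;\Db)\le\frac1K+\frac1S,\qquad
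\acc(g;\D)\le\frac1K+\frac1S+2\cdot81^{-K}.
\]
The hard distributions satisfy $\Pr(\Yb\ne\Y)\le2\cdot81^{-K}$.
\end{theorem}

Thus, if $\eta=\eta(K)$ satisfies $\eta K\to\infty$, no SQ learner of cost $\poly(d,K)$ has an inverse polynomial advantage over guessing on the corrupted labels. This stays true if the dependence on $K$ is allowed to be arbitrary, with the exponent of $d$ fixed.

The reason is as follows. The known hard instances for two classes have a rare \emph{far} region on which the label carries no information. The noise bound has to hold there too, so the minority label can have frequency at most $\eta$, and the damage is limited to $\eta$. We instead give each class its own block of coordinates. A far block now casts doubt only on its own class, which has frequency $1/K$. The noise bound therefore allows about $\eta K$ blocks to be far at once, and only a polynomial of high degree can detect that there are never more.

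The same idea applies to general algorithms.

\begin{theorem}\label{thm:lwe}
Suppose Assumption~\ref{ass:lwe} holds, and fix $\zeta\in(0,1)$. No algorithm running in time $\poly(d,K)$ achieves accuracy $3/K$, clean or corrupted, with probability $2/3$ on every distribution with $K^{-1+\zeta}$-bounded noise. This holds even when $K$ is polylogarithmic in $d$.
\end{theorem}

\subsection{Relation to existing work}

Theorem~\ref{thm:sq} uses the hidden direction method of \citet{DKS17}. The idea of slightly displacing the central atoms of a moment-matching distribution is due to \citet{NT22}. Theorem~\ref{thm:lwe} uses rejection sampling from LWE and randomly dilated periodic distributions, both as in \citet{DKMR22}. The new step in each case is to spread the noise over separate blocks.

The closest result is that of \citet{DMRT25}, who also show that guessing can be hard to beat with many classes. Their confusion matrices are singular, so some class is mislabelled at least half of the time. This is unavoidable for known instance-independent noise. Indeed, a confusion matrix whose diagonal entries are at least $1-\eta>1/2$ has a bounded inverse, and learning is then efficient. Theorems~\ref{thm:sq} and~\ref{thm:lwe} thus separate constant from instance-dependent noise at the same rate.

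\section{A dichotomy under attribute-wise noise}

We now ask which noise models allow learning to any accuracy. For binary attributes we give a complete answer.

\subsection{An obstruction: sunflowers}

Learning is hard when many essentially disjoint groups of classes can all produce the same label distribution.

\begin{definition}[Sunflower]
A \emph{sunflower of size $D$} consists of distributions $\pi_1,\dots,\pi_D$ on the classes and laws $u_{j,c}\in\conv\N_c$ such that:
\begin{enumerate}
\item[(a)] the mixture $m=\sum_c\pi_j(c)\,u_{j,c}$ is the same for every $j$;
\item[(b)] apart from one class $c_0$, each class lies in the support of at most one $\pi_j$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:sun}
There is an absolute constant $C$ with the following property. Suppose a noise model has a sunflower of even size $D\ge2$. Let $J$ bound both $K$ and the alphabet size, let $d\ge CD^8$, and suppose $S=d^{D/50}/J\ge1$. For any loss $\ell\colon[K]^2\to[0,1]$, every SQ learner of cost $S$ can be forced to output $g$ with
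\[
\E\,\ell(g(\X),\Y)\ge\min_{j\in[D]}\,\min_{a\in[K]}\sum_c\pi_j(c)\,\ell(a,c)-\frac1S.
\]
\end{proposition}

\subsection{Polynomial or exponential}

Call a binary base model \emph{affinely separated} if the convex hull of each set misses the affine hull of the other:
\[
\conv\N_+\cap\aff\N_-=\emptyset\quad\text{and}\quad\conv\N_-\cap\aff\N_+=\emptyset.
\]

\begin{theorem}\label{thm:dich}
Fix any binary base model, and consider its $n$-fold product, with $K=2^n$.
\begin{enumerate}
\item[(a)] If the base model is affinely separated, an SQ learner achieves $\acc(g;\D)\ge1-\epsilon$ with high probability, with cost and running time $\poly(d,K,b,1/\epsilon)$.
\item[(b)] Otherwise there is $\kappa>0$ such that, for all large $n$ and all $d\ge K$, every SQ learner of cost $d^{K^\kappa}$ can be forced to output $g$ with $\acc(g;\D)\le K^{-\kappa}$.
\end{enumerate}
\end{theorem}

For $d=K$, the cost in (b) exceeds $2^{d^\kappa}$. The learner in (a) corrects the loss so that the corrupted risk becomes an instance-weighted clean risk. In this setting, therefore, SQ learning is efficient only when such a correction exists.

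Suppose the annotations are binary and the two sets have disjoint convex hulls. Then the model is affinely separated exactly when both sets are singletons. So instance dependence on even one side, as with missing positive tags, is hard. With richer annotations, some instance-dependent models are easy. An example is an annotator who abstains with an instance-dependent probability of at most $0.9$, and otherwise errs at a known rate below $1/2$.

\subsection{Beyond exact-match accuracy?}

One might hope to predict most attributes correctly, even if the whole label is out of reach. For the most common models, this too is hard. The Hamming loss below is the fraction of attributes predicted wrongly, so guessing has loss $1-1/q$.

\begin{corollary}\label{cor:hamming}
Let the base model be either
\begin{enumerate}
\item[(i)] $\mathrm{IDN}[\rho,\rho']$ with $0\le\rho<\rho'<1/2$, or
\item[(ii)] a confusion matrix on $q$ symbols with linearly dependent rows.
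\end{enumerate}
For every $\zeta>0$ there is $\kappa>0$ such that, for all large $n$ and all $d\ge K$, every SQ learner of cost $d^{K^\kappa}$ can be forced to have clean Hamming loss at least $1-1/q-\zeta$. If instead $\rho=\rho'$ in (i), or the rows are independent in (ii), the conclusion of Theorem~\ref{thm:dich}(a) holds.
\end{corollary}

For example, flipping each attribute with probability exactly $10\%$ allows learning to any accuracy in polynomial time. If the probability may vary between $10\%$ and $10.01\%$, beating chance by a constant has exponential SQ cost.

\subsection{Relation to existing work}

Theorem~\ref{thm:dich}(a) combines the unbiased estimators of \citet{Natarajan13} with the instance weighting of \citet[Proposition~2]{MRN16}; the substance of the theorem is its converse. The lower bound of \citet{NT22} for halfspaces is quasi-polynomial, because a polynomial of high degree is needed to tell their atoms apart. A sunflower supplies fresh classes for each atom, so that degree two suffices. \citet{Tiegel24} similarly uses many halfspaces in place of one polynomial, for intersections of halfspaces. Our sunflowers come from random codebooks, as in the soft covering argument of \citet{Wyner75}, and from P\'olya's theorem on positive forms.

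\section{Conclusion}

With many classes, instance-dependent noise remains statistically benign but can remove all advantage from efficient learners. Under bounded noise this happens at rates of order $1/K$. Under attribute-wise noise, every binary base model has either polynomial or exponential SQ complexity.

Three questions are left open. Our lower bounds need $K$ to grow, so they do not decide whether constant noise is tolerable in polynomial time for a fixed $K\ge3$. For $\eta<1/K$, we obtain only a weak learner. Finally, the exponential bounds are proved only for SQ learners.

\appendix

\section{Additional helper results}

Let $\gamma$ denote the standard Gaussian measure in any dimension, and $\|\cdot\|$ the norm of $L^2(\gamma)$. We write $\Delta^{=j}$ and $\Delta^{\le D}$ for the Hermite components of $\Delta$ of degree $j$ and of degree at most $D$.

\subsection{Known results}

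Facts (F1)--(F4) are classical; see \citet{Szego75} and \citet{OD14} for background.
\begin{enumerate}
\item[(F1)] The $M$-point Gauss--Hermite quadrature is a probability distribution that agrees with $\gamma$ on polynomials of degree at most $2M-1$. Its nodes have absolute value at most $\sqrt{4M+2}$, and are at least $\pi/\sqrt{M+1/2}$ apart.

\item[(F2)] The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and Cram\'er's bound $|h_j(t)|\le1.09\,e^{t^2/4}$.

\item[(F3)] Every polynomial $f$ of degree at most $D$ has $(\E_\gamma f^4)^{1/4}\le3^{D/2}\|f\|$.

\item[(F4)] If $t,t'$ are $\rho$-correlated standard Gaussian vectors, then $\E\,\Delta(t)\Delta(t')=\sum_j\rho^j\|\Delta^{=j}\|^2$.

\item[(F5)] \citep[Theorem~1.4 and Proposition~2.4]{DKT21}. Let $\X$ be a nonzero random vector in $\R^d$ with $b$-bit rational coordinates. From $\poly(d)$ samples and in time $\poly(d,b)$, one can find a nonzero subspace $V$ and an invertible map $A\colon V\to V$ with the following property. With high probability, $\tilde\X=\ind{\X\in V}\,A\X/\|A\X\|_2$ satisfies $\E\,\tilde\X\tilde\X^\top\succeq I_V/(2d)$.
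\end{enumerate}

\subsection{Hiding a direction}

The next two lemmas are versions of standard SQ arguments. For a unit vector $v\in\R^N$ and $x=(x_1,\dots,x_\nu)\in(\R^N)^\nu$, put $T_vx=(\ip{v}{x_1},\dots,\ip{v}{x_\nu})$.

\begin{lemma}\label{lem:hide}
Let $D$ be even, and let $v$ be uniform on the unit sphere. For any $\Delta\in L^2(\gamma)$ on $\R^\nu$ and any $\psi\colon(\R^N)^\nu\to[-1,1]$,
\[
\E_v\bigl|\E_{x\sim\gamma}\,\Delta(T_vx)\psi(x)\bigr|\le\|\Delta^{\le D}\|+\|\Delta\|\,(D/N)^{D/4}.
\]
\end{lemma}

\begin{proof}
Let $s_v$ be the sign of the inner expectation, and let $v'$ be an independent copy of $v$. By Cauchy--Schwarz and (F4), the square of the left side is at most
\[
\E_x\bigl(\E_v\,s_v\Delta(T_vx)\bigr)^2
\le\E_{v,v'}\sum_j|\ip{v}{v'}|^j\|\Delta^{=j}\|^2
\le\|\Delta^{\le D}\|^2+\|\Delta\|^2\,\E\ip{v}{v'}^D.
\]
Finally, $\E\ip{v}{v'}^D\le(D-1)!!/N^{D/2}\le(D/N)^{D/2}$.
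\end{proof}

\begin{lemma}\label{lem:sim}
Suppose distributions $\Db_v$ and $\Db_0$ satisfy $\E_v|\E_{\Db_v}\psi-\E_{\Db_0}\psi|\le\theta$ for every query $\psi$. Take an SQ learner of cost $S$, and let $g_0$ be its output when all queries are answered exactly under $\Db_0$. Then $g_0$ is independent of $v$, and those answers are all legal for $\Db_v$ with probability at least $1-S^2\theta$.
\end{lemma}

\begin{proof}
Given the learner's coins, the queries do not depend on $v$. By Markov's inequality, each answer is illegal with probability at most $S\theta$.
\end{proof}

Each SQ lower bound below is first proved for a random $v$. Averaging then gives a single hard $v$.

\section{Proofs of results in main body}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Append a constant coordinate to the instances, and apply (F5) in dimension $d+1$. Subtract the average score from all $K$ scores. There is then a matrix $W$, with rows in $V$ and $\|W\|_F=1$, such that $z=W\tilde x$ is a positive multiple of the score vector for each $x\in V$. The normalisation is possible because $V$ has positive probability and the maximiser is unique. For $x\notin V$ we have $z=0$.

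Write $p_c=\Pr(\Yb=c\mid\X=x)$. Since $\sum_cz_c=0$ and $\|z\|_\infty\le1$,
\[
\sum_c\Bigl(p_c-\frac1K\Bigr)z_c
=\sum_{c\ne h(x)}\Bigl(\frac1K-p_c\Bigr)(z_{h(x)}-z_c)
\ge\Bigl(\frac1K-\eta\Bigr)\|z\|_\infty
\ge\frac{1-\eta K}{K^2}\|z\|_2^2.
\]
Let $G=\E\,(e_{\Yb}-\mathbf 1/K)\tilde\X^\top$. Taking expectations gives
\[
\|G\|_F\ge\ip{G}{W}\ge\delta:=\frac{1-\eta K}{2K^2(d+1)}.
\]
With polynomially many fresh samples, the empirical mean $\hat G$ has $\|\hat G-G\|_F\le\delta/4$ with high probability. Then $U=\hat G/\|\hat G\|_F$ satisfies $\ip{G}{U}\ge\delta/2$. The entries of $U\tilde x$ lie in $[-1,1]$ and sum to zero. So we may predict class $c$ with probability $(1+(U\tilde x)_c)/K$. This classifier has accuracy $1/K+\ip{G}{U}/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Put $k=\lfloor\eta K/18\rfloor$ and $D=2Kk$, so that $1\le k\le K/6$. We build a labelled distribution on $\R^K$, and then hide it in high dimension. Implicit constants may depend on $K$ and $\eta$.

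\medskip\noindent\emph{Step 1: few coordinates are far.}
Let $Q$ be the quadrature with $2D+1$ nodes. Call a node \emph{central} if its absolute value is at most $6\sqrt K$, and \emph{far} otherwise. By (F1), the number $r$ of central nodes satisfies
\[
r\le1+\frac{12}{\pi}\sqrt{K(4Kk+3/2)}\le9K\sqrt k.
\]
Markov's inequality for the moment of order $4K$ gives
\[
Q(\text{far})\le\frac{(4K)^{2K}}{(36K)^{2K}}=81^{-K}.
\]
Call a vector of $K$ nodes \emph{good} if at most $k$ of them are far, and \emph{bad} otherwise. Then $Q^K(\text{bad})\le2^K81^{-K(k+1)}$.

Let $f$ be a polynomial of degree at most $D$ on $\R^K$. By (F1), each of $f$, $f^2$ and $f^4$ has the same mean under $Q^K$ as under $\gamma$. So (F3) and H\"older's inequality give $(\E_{Q^K}f^2)^{1/2}\le3^D\,\E_{Q^K}|f|$. By Cauchy--Schwarz,
\[
\E_{Q^K}|f|\ind{\text{bad}}\le2^{K/2}\,9^{-K(k+1)}\,9^{Kk}\,\E_{Q^K}|f|\le\tfrac15\E_{Q^K}|f|.
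\]
Therefore
\begin{equation}\label{eq:good}
\bigl|\E_\gamma f-\E_{Q^K}f\ind{\text{good}}\bigr|\le\tfrac14\,\E_{Q^K}|f|\ind{\text{good}},
\end{equation}
and the right side is positive when $f\ne0$.

\medskip\noindent\emph{Step 2: encoding the label.}
Let $p$ be the monic polynomial of degree $r$ whose roots are the central nodes, and let $\xi>0$ be small. Draw three independent objects: nodes $a\sim Q^K$, a uniform vector $U\in[0,1]^K$, and a vector $V\in[0,1]^K$ with density proportional to $(\max_cV_c)^{-K/3}$. This last density is square integrable. Put $\Yb=\arg\max_cV_c$, which is uniform on $[K]$. Define $t\in\R^K$ as follows.
\begin{itemize}
\item If $a_c$ is central, $t_c$ is the point just to the right of $a_c$ at which $|p(t_c)|=\xi(1-V_c)$.
\item If $a_c$ is far, $t_c=a_c+\xi U_c$.
\end{itemize}
Discard all outcomes in which $a$ is bad. For small $\xi$, the ranges of $t_c$ belonging to different nodes are disjoint. Moreover, $p'$ does not vanish on the central ranges, and $|p|>\xi$ on the far ones.

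Define the clean label by
\begin{equation}\label{eq:clean}
\Y=\arg\max_c\,\bigl(-p(t_c)^2\bigr).
\end{equation}
Let $F$ be the set of far coordinates. Then $\Y$ maximises $V_c$ over $c\notin F$, so $\Yb\ne\Y$ exactly when $\Yb\in F$.

Observing $t$ is equivalent to observing $a$, $(U_c)_{c\in F}$ and $(V_c)_{c\notin F}$. Write $j=|F|\le k$ and $\mu=\max_{c\notin F}V_c$. Given $t$, the odds in favour of $\Yb\ne\Y$ are
\begin{equation}\label{eq:odds}
\frac{\int_\mu^1j\,s^{j-1}s^{-K/3}\,ds}{\mu^j\mu^{-K/3}}\le\frac{j}{K/3-j}\le\frac{6k}{K}.
\end{equation}

\medskip\noindent\emph{Step 3: matching moments exactly.}
Let $A_y$ be the sub-probability law of $t$ given $\Yb=y$, with bad outcomes discarded. As $\xi\to0$, it converges to the restriction of $Q^K$ to good vectors. The polynomials of degree at most $D$ form a finite-dimensional space. So by \eqref{eq:good}, we can fix $\xi$ such that all of them satisfy
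\[
\Bigl|\E_\gamma f-\int f\,dA_y\Bigr|\le\frac12\int|f|\,dA_y\qquad\text{for every }y.
\]
By the Hahn--Banach theorem in $L^1(A_y)$, there is a function $w_y$ with values in $[1/2,3/2]$ such that $\int fw_y\,dA_y=\E_\gamma f$ for all these $f$. Taking $f=1$ shows that $w_yA_y$ is a probability measure.

Our final distribution draws $\Yb$ uniformly, then draws $t\sim w_{\Yb}A_{\Yb}$, and defines $\Y$ by \eqref{eq:clean}. The reweighting multiplies the odds in \eqref{eq:odds} by at most $3$. Hence
\[
\Pr(\Yb\ne\Y\mid t)\le18k/K\le\eta,\qquad \Pr(\Yb\ne\Y)\le\tfrac32\cdot81^{-K}.
\]
Let $1+\Delta_y$ be the density of $w_yA_y$ with respect to $\gamma$. This measure has compact support and a square integrable Lebesgue density, so $\|\Delta_y\|=O(1)$. By construction, $\Delta_y^{\le D}=0$.

\medskip\noindent\emph{Step 4: hiding.}
Let $\Db_0$ draw $x\sim\gamma$ on $(\R^N)^K$ together with an independent uniform label. Let $\Db_v$ have density $1+\Delta_y(T_vx)$ with respect to $\Db_0$. Give the learner all monomials of degree at most $2r$ in each block $x_c$, padded with zeros to dimension $d$. This permits $N=\Theta(d^{1/(2r)})$. With $t=T_vx$, the rule \eqref{eq:clean} is a linear classifier in these features, and its noise is $\eta$-bounded.

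Apply Lemma~\ref{lem:hide} for each label $y$, and average. Since $D/(8r)\ge\sqrt k/36$, the hypothesis of Lemma~\ref{lem:sim} holds with
\[
\theta=O(N^{-D/4})=O(d^{-\sqrt k/36}).
\]
As $\eta K\le36k$, we have $S^2\le d^{0.024\sqrt k}$, and so $S^2\theta\to0$. With probability $1-o(1)$, the learner can thus be made to output $g_0$. This classifier has accuracy $1/K$ under $\Db_0$. Its accuracy is the mean of one more query, so it is at most $1/K+1/S$ under $\Db_v$, except with probability $S\theta$. The clean accuracy is larger by at most $\Pr(\Yb\ne\Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $n$ be large, and put
\[
\sigma=\sqrt{\ln n},\qquad R=\lceil\sqrt n\ln^2n\rceil,\qquad K=n^{\lceil4/\zeta\rceil}.
\]
We will use $2^{o(n)}$ LWE samples. We may therefore condition every error on $|e|\le1/n$, at a total cost of $o(1)$ in variation distance.

\medskip\noindent\emph{Step 1: Gaussian samples.}
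Fix $f\in[1/2,2]$, and let $\varphi_f$ be the density of $f\sigma x\bmod1$ for $x\sim\gamma$ on $\R^n$. By Poisson summation,
\[
\varphi_f\le\Bigl(1+2\sum_{j\ge1}e^{-2\pi^2f^2\sigma^2j^2}\Bigr)^n\le2.
\]
Keep an LWE sample $(a,u)$ with probability $\varphi_f(a)/2$. Then draw $x\sim\gamma$ conditioned on $f\sigma x\equiv a\pmod1$. The resulting $x$ has law $\gamma$. In the LWE case,
\[
u\equiv ft+e\pmod1,\qquad\text{where }t=\sigma\ip{s}{x}\sim N(0,n\ln n).
\]
In the uniform case, $u$ is independent of $x$.

\medskip\noindent\emph{Step 2: two distributions.}
We define two laws of $x$ by further rejection.
\begin{itemize}
\item For $P_1$, take $f=1$, and accept if $u$ is within $1/n$ of $1/2$.
\item For $P_0$, draw $f$ uniformly from $[1-\frac1{2R},1+\frac1{2R}]$, and accept if $u$ is within $1/n$ of an integer.
\end{itemize}
In the uniform case, $P_0=P_1=\gamma$. In the LWE case, let $W(y)$ be the probability that $y+e$ is within $1/n$ of an integer. This function has period $1$ and mean $2/n$, and vanishes at distance more than $2/n$ from the integers. Given $x$, the two acceptance probabilities are
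\[
L_1(t)=W(t-1/2),\qquad L_0(t)=\E_fW(ft).
\]
Both have mean $(2+o(1))/n$, because $ft\bmod1$ has density $1+o(1)$.

Call $t$ \emph{far} if $|t|\ge R$. Let $Z$ be the set of the $2R$ half-integers in $(-R,R)$, and let $H$ be the set of points within $2/n$ of $Z$. The following properties hold.
\begin{enumerate}
\item[(i)] Under $P_1$, $t$ is either far or in $H$. This is immediate from the form of $L_1$.

\item[(ii)] Under $P_0$, $t$ is never within $4/n$ of $Z$. Indeed, $ft$ would then be within $\frac12-\frac1{4R}+\frac6n<\frac12-\frac2n$ of a half-integer, so $W(ft)=0$.

\item[(iii)] If $t$ is far, then $dP_1/dP_0\le2n$. Here $ft$ is uniform on an interval of length at least $1$, and whole periods cover at least half of it. So $L_0(t)\ge1/n$, while $L_1(t)\le1$.

\item[(iv)] Under either law, $t$ is far with probability at most $\delta:=2ne^{-(\ln n)^3/2}$, by the Gaussian tail bound.
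\end{enumerate}

\medskip\noindent\emph{Step 3: many classes.}
Put $\alpha=n/K$ and $M_1=1$. For $c<K$, define
\[
m_c=\min\{2/K,\ \alpha M_c\},\qquad M_{c+1}=M_c-m_c,
\]
and put $m_K=M_K$. The minimum equals $2/K$ at most $K/2$ times. Hence $m_K\le(1-\alpha)^{K/2-1}\le2/K$.

To generate an example, draw independent bits $B_1,\dots,B_{K-1}$ with $\Pr(B_c=1)=m_c/M_c\le\alpha$. Draw the blocks $x_c\sim P_{B_c}$ independently. Let $\Yb$ be the first $c$ with $B_c=1$, or $K$ if there is none. Then $\Pr(\Yb=c)=m_c\le2/K$ for every $c$.

In the LWE case, write $t_c=\sigma\ip{s}{x_c}$. Let $\Y$ be the first $c$ with $t_c\in H$, or $K$ if there is none. By (i) and (ii), the polynomial
\[
p(t)=-\prod_{z\in Z}\bigl((t-z)^2-9/n^2\bigr)
\]
is negative at every possible value of $t_c$ outside $H$. On $H$, it lies between two positive numbers. So for a large enough $\Lambda$, the label $\Y$ maximises the scores $\Lambda^{K-c}p(t_c)$, with score $0$ for class $K$. These scores are linear in the monomials of degree at most $4R$ of each block. We use those monomials as features, padded to dimension $d=K(n+1)^{4R}$. Then $d=2^{O(\sqrt n\ln^3n)}$, and $K$ is polylogarithmic in $d$.

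Next we bound the noise. Given the blocks, the bits are independent. By (ii), $B_c=1$ when $t_c\in H$. By (i), $B_c=0$ when $t_c$ is neither far nor in $H$. By (iii), a far block has $B_c=1$ with conditional probability at most $2n\alpha/(1-\alpha)\le4n\alpha$. So whenever at most $n$ blocks are far,
\[
\Pr(\Yb\ne\Y\mid x_1,\dots,x_{K-1})\le4n^2\alpha=4n^3/K\le K^{-1+\zeta}.
\]
By (iv), more than $n$ blocks are far with probability at most $(K\delta)^n\le2^{-n}$. Removing this event changes only the marginal of the instances. Our examples are therefore within variation distance $2^{-n}$ of a distribution with $K^{-1+\zeta}$-bounded noise. Also, $\Pr(\Yb\ne\Y)\le K\delta=o(1/K)$.

\medskip\noindent\emph{Step 4: the distinguisher.}
Run the supposed learner on these examples, stopping it at its time bound. Estimate the corrupted accuracy of its output to within $1/(4K)$ on fresh examples. In the LWE case, this accuracy is at least $(3-o(1))/K$ with probability at least $2/3-o(1)$. In the uniform case, $\Yb$ is independent of the instance, so the accuracy is at most $2/K$. Comparing the estimate with $5/(2K)$ distinguishes the two cases in time $\poly(d)=2^{o(n^{2/3})}$. This contradicts Assumption~\ref{ass:lwe}.
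\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sun}]
Put $N=\lfloor\sqrt d\rfloor-1$ and $\xi=(D/N)^{D/6}$. For $C$ large, $N\ge(e^{18}D)^4$ and $N\ge d^{2/5}$. Let $a_1,\dots,a_D$ be the nodes of the $D$-point quadrature, with weights $w_j$. By (F1), the intervals $I_j=[a_j,a_j+\xi]$ are disjoint and lie in $[-3\sqrt D,3\sqrt D]$. Let $L$ be the density, with respect to $\gamma$, of the distribution that is uniform on $I_j$ with probability $w_j$. Then
\[
\|L\|^2\le\sup L\le e^{5D}/\xi.
\]

Cut each $I_j$ into subintervals of relative lengths $\pi_j(c)$, and give these the clean labels $c$. Write each $u_{j,c}$ as a finite mixture of members of $\N_c$. Cut its subinterval again in those proportions, and use the corresponding member of $\N_c$ as the law of $\Yb$ on each piece. By property (a), the average law of $\Yb$ over every $I_j$ is $m$.

By property (b), each class $c\ne c_0$ occupies at most one subinterval $(l_c,r_c)$. Give it the score $(t-l_c)(r_c-t)$, or $-1$ if it does not occur. Give $c_0$ the score $0$. These scores are maximised by the clean label.

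Let $\Db_v$ draw $x\in\R^N$ with density $L(\ip{v}{x})$ with respect to $\gamma$, and label it according to $t=\ip{v}{x}$. The scores are linear in the monomials of degree at most two in $x$, of which there are at most $d$. With these features, $\Db_v$ is admissible. Let $\Db_0=\gamma\otimes m$.

Let $j(t)$ be the index of the interval containing $t$. Consider the functions
\[
L-1,\qquad
\Delta_y=\bigl(\Pr(\Yb=y\mid t)-m(y)\bigr)L,\qquad
\Delta'_c=\bigl(\Pr(\Y=c\mid t)-\pi_{j(t)}(c)\bigr)L.
\]
Each has norm at most $\|L\|$. To bound their low-degree parts, let $f$ have degree at most $D$ and $\|f\|=1$. By (F2), $|f'|\le1.09\,De^{9D/4}\le e^{3D}$ on $[-3\sqrt D,3\sqrt D]$. So $|f-f(a_j)|\le\xi e^{3D}$ on $I_j$.

The quadrature is exact for $f$. The functions $\Delta_y$ and $\Delta'_c$ are bounded by $L$ in absolute value, and integrate to zero against $\gamma$ on each $I_j$. It follows that each of the listed functions $\Delta$ has $\|\Delta^{\le D}\|\le\xi e^{3D}$. For each of them, the bound in Lemma~\ref{lem:hide} is therefore at most
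\[
\xi e^{3D}+\xi^{-1/2}e^{5D/2}(D/N)^{D/4}\le2(e^{18}D/N)^{D/6}\le2N^{-D/8}\le2d^{-D/20}.
\]

For any query $\psi$,
\[
\E_{\Db_v}\psi-\E_{\Db_0}\psi
=\sum_y\E_\gamma\bigl[\Delta_y(t)\psi(x,y)\bigr]+\E_\gamma\bigl[(L(t)-1)\,\E_{y\sim m}\psi(x,y)\bigr].
\]
So Lemma~\ref{lem:sim} applies with $\theta=4Jd^{-D/20}$. The clean loss of its classifier $g_0$ is
\[
\E_\gamma\Bigl[L(t)\sum_c\pi_{j(t)}(c)\,\ell(g_0(x),c)\Bigr]+\sum_c\E_\gamma\bigl[\Delta'_c(t)\,\ell(g_0(x),c)\bigr].
\]
The first term is at least the double minimum in the statement. The second has expected absolute value at most $\theta$ over $v$. So the conclusion fails with probability at most $S^2\theta+S\theta\le8d^{-D/100}$, which is below $0.1$ for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
\emph{Part (a).} For $\sigma\in\{+,-\}$, strictly separate the compact convex set $\conv\N_\sigma$ from the affine set $\aff\N_{-\sigma}$. The separating functional is bounded on one side over the affine set, so it is constant there. After a shift and a rescaling, we obtain a function $\phi_\sigma$ of one annotation whose mean is $0$ under every law in $\N_{-\sigma}$, and at least $1$ under every law in $\N_\sigma$. Let the constant $B$ bound $|\phi_+|$ and $|\phi_-|$.

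For a class $c$, put $\Phi_c(\bar y)=\prod_i\phi_{c_i}(\bar y_i)$. The annotations are independent given $\X$, so
\[
\E[\Phi_c(\Yb)\mid\X=x]=w(x)\,\ind{c=h(x)}\qquad\text{for some }w(x)\in[1,B^n].
\]
Let $\D^w$ be the clean distribution reweighted by $w$. For any query $\psi$,
\[
\E_{\D^w}\psi=\frac{\E_{\Db}\sum_c\Phi_c(\Yb)\,\psi(\X,c)}{\E_{\Db}\sum_c\Phi_c(\Yb)}.
\]
The denominator is at least $1$, and both integrands are bounded by $KB^n=\poly(K)$. So queries to $\D^w$ can be simulated with polynomial overhead.

Put $\delta=\epsilon/(K^2B^n)$. Conditioned on $\Y\in\{c,c'\}$, the distribution $\D^w$ is labelled by a halfspace. For each pair of classes whose estimated mass is at least $\delta/2$, learn that halfspace to error $\delta$ by an SQ algorithm \citep{BFKV98,DV04}. Use an arbitrary halfspace for the other pairs. Predict a class that wins all its pairwise comparisons, if there is one. The error is at most $K^2\delta$ under $\D^w$, and hence at most $\epsilon$ under $\D$.

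\medskip\noindent\emph{Part (b).} By symmetry, suppose $u\in\conv\N_-\cap\aff\N_+$. Then there are finitely many laws $a_\omega\in\N_+$, indexed by $\omega\in\Omega$, and real numbers $\lambda(\omega)$ with
\[
u=\E_\omega\,\lambda(\omega)a_\omega,\qquad\E_\omega\,\lambda(\omega)=1,
\]
where $\omega$ is uniform on $\Omega$. Put $G=\max|\lambda|\ge1$. For $F\colon\Omega^n\to\R$, define the signed measure
\[
\law(F)=\E_{\omega\in\Omega^n}\,F(\omega)\,a_{\omega_1}\otimes\dots\otimes a_{\omega_n}.
\]
Its total mass is $\E F$. Let $c_0$ be the all-plus class. If $F\ge0$, then $\law(F)$ is a nonnegative multiple of a member of $\conv\N_{c_0}$.

For $T\subseteq[n]$, let $c(T)$ be the class with minus signs exactly on $T$, and put $F_T=\prod_{i\in T}\lambda(\omega_i)$. Then $\law(F_T)$ is a product measure, with factors $u$ on $T$ and $\E_\omega a_\omega$ off $T$. So it lies in $\conv\N_{c(T)}$.

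Put
\[
\beta=(8G)^{-4},\qquad k=\lfloor\beta n\rfloor,\qquad D=2^k,\qquad M=\lceil(4G)^{2k}\rceil.
\]
Draw $D$ lists, each consisting of $M$ independent uniform $k$-subsets of $[n]$. Since $\binom nk\ge\beta^{-k}$, two of the $DM$ sets coincide with probability at most $(DM)^2\beta^k\le4\cdot4^{-k}$.

Let $F_j$ be the average of $F_T$ over list $j$, and let $\bar F$ be the average over all $k$-subsets. As $|F_T|\le G^k$, the expected value of $\E_\omega|F_j-\bar F|$ is at most $G^k/\sqrt M\le4^{-k}$. So for large $n$, we can fix lists in which all sets are distinct and
\[
\sum_{j=1}^D\E_\omega|F_j-\bar F|\le4\cdot2^{-k}.
\]

Now let $F=\max_jF_j$ pointwise, and let $Z=\E F$. Since $F_1\le F\le\bar F+\sum_j|F_j-\bar F|$, we have $1\le Z\le1+4\cdot2^{-k}$. For every $j$,
\[
\frac{\law(F)}{Z}=\frac1{ZM}\sum_{T\in\text{list }j}\law(F_T)+\frac{\law(F-F_j)}{Z}.
\]
The left side does not depend on $j$, and $F-F_j\ge0$. This is therefore a sunflower of size $D$. Its distribution $\pi_j$ gives mass $1/(ZM)$ to each class in list $j$, and mass $(Z-1)/Z$ to $c_0$.

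Apply Proposition~\ref{prop:sun} with the zero-one loss. For large $n$ we have $CD^8\le K\le d$ and $J=K^{O(1)}$. Every learner of cost $S=d^{D/50-O(1)}$ can thus be forced to have accuracy at most $4\cdot2^{-k}+1/S$. Since $D\ge K^\beta/2$, the claim follows with $\kappa=\beta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hamming}]
We first find a constant $n_0$ and two distributions on $\Sigma^{n_0}$, with disjoint supports, that can produce the same law of annotations.

In case (ii), take $n_0=1$. The coefficients of a linear dependence among the rows sum to zero. Their positive and negative parts, normalised, are the two distributions.

In case (i), identify the law $(p,1-p)$ of one annotation with the linear form $p\,\tau_1+(1-p)\,\tau_2$. An exchangeable law on $n_0$ annotations is determined by its generating form, which has degree $n_0$. A product of $n_0$ linear forms generates the corresponding product law, with its coordinates randomly permuted.

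Let $a_1,a_2$ be the forms of a plus attribute flipped at rates $\rho,\rho'$, and let $b_1,b_2$ be those of a minus attribute. Since $\rho\ne\rho'$, each pair is a basis of the linear forms. So $b_1^2+b_2^2$ is a positive definite quadratic form in $(a_1,a_2)$. The theorem of \citet{Polya28} states that a form which is positive on the nonnegative quadrant minus the origin has nonnegative coefficients once it is multiplied by a large power of the sum of the variables. Hence, for some $n_0$,
\[
\Bigl(\frac{a_1+a_2}{2}\Bigr)^{n_0-2}\cdot\frac{b_1^2+b_2^2}{2}=\sum_{i=0}^{n_0}\lambda_i\,a_1^i\,a_2^{n_0-i},\qquad\lambda_i\ge0.
\]
Setting $\tau_1=\tau_2=1$ gives $\sum_i\lambda_i=1$. The left side is produced by labels with exactly two minus signs, and the right side by the all-plus label.

In both cases, put $\zeta'=\min\{\zeta/2,1/9\}$, and form $L=\lfloor\zeta'n/n_0\rfloor$ disjoint blocks of $n_0$ attributes. Choose one of the two distributions for each block, and draw the blocks independently. Draw all remaining attributes independently and uniformly, with fixed admissible noise. The $D=2^L$ possible choices have disjoint supports and the same law of annotations, so they form a sunflower.

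Under each choice, every constant prediction has Hamming loss at least $(1-\zeta')(1-1/q)$. Since $K^{\Omega(1)}\le D\le K^{1/9}$, Proposition~\ref{prop:sun} gives the lower bound.

In the remaining cases, the base model is a confusion matrix with independent rows. Each symbol $\sigma$ then has a function $\phi_\sigma$ with mean $1$ under its own row and mean $0$ under the others. The proof of Theorem~\ref{thm:dich}(a) applies unchanged.
\end{proof}

\end{document}
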